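# A Short Proof of Strongly Adaptive Bounds for Fairness-Aware Online Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair learner in a changing environment should be accurate and respect its constraints on every time interval. The main theorem of Zhao et al. (KDD 2022) asserts loss regret $O((\tau\log T)^{1/2})$ and constraint violation $O((\tau T\log T)^{1/4})$ on all intervals of length $\tau$ within $T$ rounds. We give a short, self-contained proof of both bounds for a corrected learner. A correction is needed: the published algorithm, with the learning rates chosen in its proof, breaks the regret bound on a one-dimensional quadratic. Our learner plays a weighted average of gradient-descent experts, and each bound comes from one sum of the weights. The proof needs no dual update, no interval covering and no outside regret theorem. Under the feasibility condition used in the original proof, the violation improves to $O(\log T)$.

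## 1 Introduction

When tasks arrive over time and their distribution shifts, a guarantee over the whole horizon can hide long stretches of inaccurate or unfair predictions. Zhao et al. [1] therefore measure loss and fairness on every interval. Their Theorem 1 states that, for smooth and strongly convex losses and constraints, their algorithm FairSAOML achieves

$$\text{loss regret}=O\big((\tau\log T)^{1/2}\big),\qquad \text{violation}=O\big((\tau T\log T)^{1/4}\big).\tag{1}$$

Their argument combines a convex-concavity theorem [3], the analysis of AdaNormalHedge [4], regret and covering results from [5], and a maximization over dual variables [6]. The journal version [2] states the same bounds, and we know of no independent proof.

The guarantee in [4] concerns a weighted average of the experts' decisions. Lemma 2 of [1] applies it to an iterate that instead moves by small gradient steps, and the conclusion fails. **We therefore prove (1) for a different algorithm, which does play the weighted average. We do not prove it for FairSAOML as printed.** The protocol, comparator and performance measures are those of [1]. Our contributions are as follows.

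- We derive both bounds from one inequality, using three elementary lemmas that are proved in full. The constants do not depend on the dimension, and the constraints may change in every round.
- We strengthen the violation bound to $O(\log T)$ under the feasibility condition that the proof in [1] invokes. With only $O(\log T)$ experts per round, as in [1], it is $O(\log^2T)$.
- We show that (1) fails for FairSAOML with the rates from its proof. We also show that the feasibility condition can be dropped when the adaptation step is $O(T^{-1/2})$, but not when it is constant.

## 2 Related Work

**Changing environments in online learning.** Hazan and Seshadhri [7] start new experts over time and give each a share of the current total weight, as we do. Daniely et al. [8] introduced strongly adaptive regret, and Jun et al. [9] obtained the rate $(\tau\log T)^{1/2}$. Our weights follow the Prod rule [10] with one rate per expert, and the potential $Z_t$ below is the one used in [8, 11]. Surrogates with a penalty quadratic in the rate appear in [12]. These works have no long-term constraints.

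**Fairness-aware online learning** builds on the long-term constraints of Mahdavi et al. [6]. We borrow clipped constraint penalties from [13, 14]. Like Sinha and Vaze [14], we merge the constraints by a maximum and read both guarantees from one inequality. They obtain $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ violation over the whole horizon; see also [15]. Garber and Kretzu [16] give a projection-free method with bounds $\tilde O(T^{3/4})$ and $O(T^{7/8})$ on every interval. The results in [14–16] allow merely convex constraints and bound the sum of positive violations, whereas [1] and this paper bound the signed sum. They neither imply our theorem nor follow from it.

**Online meta-learning.** Finn et al. [17, Theorem 1] showed that a small adaptation step preserves strong convexity. Lemma 1 reproves this. Lemma 2 is an instance of gradient descent with step size inverse to the accumulated curvature [18].

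The ingredient we have not found in earlier work is a second use of the Prod weights: their plain sum shrinks whenever the learner violates a strongly convex constraint (Lemma 3). This replaces the primal-dual analysis.

## 3 Preliminaries

### 3.1 Notations

Write $[T]=\{1,\dots,T\}$ and $[x]_+=\max\{x,0\}$. The horizon $T\ge3$ is known, as in [1]. Norms are Euclidean, and $\Pi_{\mathcal B}$ is the projection onto a closed ball $\mathcal B$ centered at the origin. An interval is written $I=[r,s]\subseteq[T]$, and $\tau=|I|$ is its length.

### 3.2 Fairness-Aware Online Learning

Round $t$ has three steps.

- **Step 1.** The learner commits to $\theta_t\in\mathcal B$.
- **Step 2.** The adversary presents a task, consisting of a loss $f_t$, fairness functions $g_{t,1},\dots,g_{t,m}$ and a support set.
- **Step 3.** A base learner $\mathcal G_t$ adapts $\theta_t$ on the support set. The learner is charged $f_t(\mathcal G_t(\theta_t))$ and $g_{t,i}(\mathcal G_t(\theta_t))$.

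The index $t$ in $g_{t,i}$ records the dependence on the task's data, which the analysis in [1] suppresses. As in [1, Eq. (11)], the base learner is a gradient step

$$\mathcal G_t(\theta)=\theta-\gamma_t\nabla\phi_t(\theta),\qquad 0\le\gamma_t\le\gamma .$$

Here $\phi_t$ is the support-set loss plus a combination of the support-set constraints with nonnegative multipliers. Any bounded multipliers may be used, including zero. Other base learners are discussed after Lemma 1.

## 4 Methodology

### 4.1 Settings and Problem Formulation

Let $\Theta\subseteq\mathcal B$ be the fair domain, and let $\theta_I^*$ minimize $\sum_{t\in I}f_t(\mathcal G_t(\theta))$ over $\Theta$. The two quantities in (1) are the maxima, over $|I|=\tau$, of

$$\mathrm{Reg}(I)=\sum_{t\in I}\big(f_t(\mathcal G_t(\theta_t))-f_t(\mathcal G_t(\theta_I^*))\big),\qquad \mathrm{Vio}_i(I)=\sum_{t\in I}g_{t,i}(\mathcal G_t(\theta_t)).$$

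The learner is given a slack $\varepsilon\ge0$ such that

$$g_{t,i}(\mathcal G_t(\theta_I^*))\le\varepsilon\qquad\text{for all } I,\ t\in I,\ i\in[m].\tag{2}$$

The proof in [1, Appendix B] uses (2) with $\varepsilon=0$. Section 5 gives a value of $\varepsilon$ that is always valid. Define

$$\ell_t=f_t\circ\mathcal G_t,\qquad c_t=\max_i\,(g_{t,i}\circ\mathcal G_t)-\varepsilon,$$

and let $\nabla c_t$ denote the gradient of a term attaining the maximum.

With the constants $S,G,\mu$ of Section 5, put $K=\max\{8G^2/\mu,\ GS\}$. In the algorithm and its analysis, we measure parameters in units of $K/G$ and the values of $\ell_t,c_t$ in units of $K$.

### 4.2 Intervals and Experts

Let $\mathcal I$ be the family of all intervals in $[T]$. Each $I\in\mathcal I$ has two experts $E=(I,\eta)$, with rates

$$\eta=\min\big\{1,\sqrt{(\ln T)/|I|}\big\}\qquad\text{and}\qquad\eta=1/T .$$

Both rates lie in $[1/T,1]$. The first expert will certify the regret on $I$, and the second the violation. Let $\mathcal A_t$ be the set of experts whose interval contains $t$.

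An expert keeps a point $y_t$, a counter $n_t$ and a weight $w_t$. We add a subscript $E$ when needed. Let $b_t=1$ if $c_t(y_t)>0$, and $b_t=0$ otherwise. The expert takes a gradient step on $\eta\ell_t+2[c_t]_+$:

$$n_t=n_{t-1}+b_t,\qquad v_t=\eta\nabla\ell_t(y_t)+2b_t\nabla c_t(y_t),\qquad y_{t+1}=\Pi_{\mathcal B}\Big(y_t-\frac{v_t}{2n_t}\Big).\tag{3}$$

It gains weight for beating the learner's loss and loses weight for violating the constraint:

$$a_t=\eta\big(\ell_t(\theta_t)-\ell_t(y_t)\big)-\frac{\eta^2}{2}-[c_t(y_t)]_+,\qquad w_{t+1}=w_t\Big(1+\frac{a_t}{5}\Big).\tag{4}$$

### 4.3 The Algorithm: FairProd

> **Algorithm 1 (FairProd).** Set $W_1=1$. For $t=1,\dots,T$:
>
> 1. Start each expert whose interval begins at $t$ with $y_t=0$, $n_{t-1}=1$ and $w_t=W_t/(2T^3)$.
> 2. Play $\theta_t=\sum_{E\in\mathcal A_t}w_{t,E}\,y_{t,E}\big/\sum_{E\in\mathcal A_t}w_{t,E}$ and observe the task.
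> 3. Update every expert in $\mathcal A_t$ by (3) and (4).
> 4. Set $W_{t+1}=\sum_{E\in\mathcal A_t}w_{t+1,E}$.

## 5 Analysis

We use the following parts of Assumptions 1–3 of [1]. Conditions on functions are understood on a convex set containing $\mathcal B$ and the points visited by the base learner.

**Assumption 1 (Domain).** The set $\Theta\subseteq\mathcal B$ is nonempty and closed, every $g_{t,i}$ is nonpositive on $\Theta$, and $\mathcal B$ has diameter at most $S$.

**Assumption 2 (Smoothness).** The gradients of $f_t$ and $g_{t,i}$ have norm at most $G$. The function $\phi_t$ is $L$-Lipschitz, with $\beta$-Lipschitz gradient and $\rho$-Lipschitz Hessian.

**Assumption 3 (Strong convexity).** The functions $f_t$ and $g_{t,i}$ are $\mu$-strongly convex, and $\phi_t$ is convex.

The adaptation step is chosen so that $\gamma\le\min\{1/(2\beta),\ \mu/(8\rho G)\}$. This is the condition of [17]. Lemma 1 of [1] imposes its analogue for the Lagrangian.

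**Theorem 1.** *Under Assumptions 1–3, with any slack $\varepsilon$ satisfying (2), FairProd guarantees for every interval $I$ of length $\tau$ and every $i\in[m]$*

$$\mathrm{Reg}(I)\le34K\sqrt{\tau\ln T},\qquad \mathrm{Vio}_i(I)\le34K\ln T+\varepsilon\tau .$$

The proof is in Appendix A.

**Discussion for Upper Bounds.** Theorem 1 gives (1) in each of two ways.

- With $\varepsilon=0$, as in the proof of [1], the violation is $O(\log T)$ for every admissible $\gamma$.
- With no feasibility hypothesis, $\varepsilon=GL\gamma$ satisfies (2), because $g_{t,i}(\theta_I^*)\le0$ and $\mathcal G_t$ moves a point by at most $L\gamma$. Choose $\gamma=O(T^{-1/2})$, the order that [1] uses on its longest intervals. Then $\varepsilon\tau=O(\tau/\sqrt T)=O((\tau T)^{1/4})$, so (1) follows from Assumptions 1–3 alone.

For constant $\gamma$ and no feasibility hypothesis, no algorithm can guarantee sublinear violation (Proposition 2).

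**Complexity.** Using all intervals gives the shortest proof. To match the cost in [1], let $\mathcal I$ contain only the dyadic intervals $[(j-1)2^k+1,\ j2^k]\subseteq[T]$. At most $2(1+\log_2T)$ experts are then active in a round. Each takes one gradient step and one projection onto a ball.

**Corollary 1.** *Under the hypotheses of Theorem 1, FairProd with dyadic intervals guarantees for every interval $I\subseteq[T]$ and every $i\in[m]$*

$$\mathrm{Reg}(I)\le238K\sqrt{\tau\ln T},\qquad \mathrm{Vio}_i(I)\le68K(1+\log_2\tau)\ln T+\varepsilon\tau .$$

Since $\log^2T=O(T^{1/4})$, this also gives (1) in both cases above.

*Table 1. Bounds on intervals of length $\tau$ when $\varepsilon=0$.*

| Algorithm | Loss regret | Violation | Experts per round |
|---|---|---|---|
| FairSAOML, as claimed in [1] | $O((\tau\log T)^{1/2})$ | $O((\tau T\log T)^{1/4})$ | $O(\log T)$ |
| FairProd, all intervals | $O((\tau\log T)^{1/2})$ | $O(\log T)$ | $O(T^2)$ |
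| FairProd, dyadic intervals | $O((\tau\log T)^{1/2})$ | $O(\log^2T)$ | $O(\log T)$ |

## 6 Conclusion

The bounds stated in [1] hold for a learner that averages its experts with Prod weights. Convexity of the loss controls one sum of the weights, and strong convexity of the constraints controls another. Comparing these sums with the weight of a single expert gives both guarantees.

## Appendix A. Proof of Theorem 1

The first lemma, stated in the original units, handles the base learner.

**Lemma 1.** *For $h\in\{f_t,g_{t,1},\dots,g_{t,m}\}$, the function $h\circ\mathcal G_t$ is $\mu/8$-strongly convex on $\mathcal B$, with gradients of norm at most $G$.*

*Proof.* The Jacobian $J=\mathrm{Id}-\gamma_t\nabla^2\phi_t$ has norm at most 1, which gives the gradient bound. Let $z=\mathcal G_t(y)-\mathcal G_t(x)$. Then $\|z\|\ge(1-\gamma\beta)\|y-x\|\ge\frac12\|y-x\|$. Since $J$ is $\gamma\rho$-Lipschitz, also $\|z-J(x)(y-x)\|\le\frac{\gamma\rho}2\|y-x\|^2$. Hence

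$$\begin{aligned}h(\mathcal G_t(y))-h(\mathcal G_t(x))&\ge\langle\nabla h(\mathcal G_t(x)),z\rangle+\tfrac\mu2\|z\|^2\\&\ge\langle\nabla(h\circ\mathcal G_t)(x),y-x\rangle+\big(\tfrac\mu8-\tfrac{G\gamma\rho}2\big)\|y-x\|^2 .\end{aligned}$$

The last coefficient is at least $\mu/16$. ∎

*Other base learners.* The same proof covers several gradient steps on $\phi_t$ of total size at most $\gamma$. Each step is nonexpansive, so the Lipschitz constants of the Jacobians add, and the lower Lipschitz factors multiply to at least $1-\gamma\beta$. If $\mathcal G_t$ is instead the exact minimizer of [1, Eq. (7)], it is a constant map. Every algorithm then has zero regret and, by (2), violation at most $\varepsilon\tau$.

From now on we use the units of Section 4.1. They divide gradients by $G$, multiply curvature by $K/G^2\ge8/\mu$, and multiply lengths by $G/K\le1/S$. Thus:

- $\mathcal B$ has diameter at most 1, and $\|\nabla\ell_t\|,\|\nabla c_t\|\le1$.
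- $\ell_t$ is convex, and $c_t(y)\ge c_t(x)+\langle\nabla c_t(x),y-x\rangle+\frac12\|y-x\|^2$.
- $c_t\le1$ on $\mathcal B$, since by (2) it is nonpositive somewhere.

In particular $|a_t|\le\frac32\eta+[c_t(y_t)]_+\le\frac52$, so all weights stay positive.

**Lemma 2 (One expert).** *Let $u\in\mathcal B$ satisfy $c_t(u)\le0$ for all $t\in I$. Then the expert $(I,\eta)$ satisfies*

$$\sum_{t\in I}\Big(\eta\big(\ell_t(y_t)-\ell_t(u)\big)+2[c_t(y_t)]_+\Big)\le\frac{\eta^2\tau}2+4\ln T .$$

*Proof.* Put $d_t=\|y_t-u\|^2$. By convexity of $\ell_t$, strong convexity of $c_t$ and $c_t(u)\le0$, the $t$-th summand is at most $\langle v_t,y_t-u\rangle-b_td_t$. Projection does not increase the distance to $u$, so (3) gives

$$\langle v_t,y_t-u\rangle\le n_t(d_t-d_{t+1})+\frac{\|v_t\|^2}{4n_t}.$$

As $\|v_t\|^2\le2\eta^2+8b_t$ and $n_t\ge1$, the summand is at most

$$n_{t-1}d_t-n_td_{t+1}+\frac{\eta^2}2+\frac{2b_t}{n_t}.$$

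The first two terms telescope to at most 1. Also $\sum_tb_t/n_t\le\sum_{n=2}^{T+1}1/n\le\ln(T+1)$. Finally, $1+2\ln(T+1)\le4\ln T$ for $T\ge3$. ∎

**Lemma 3 (Total weight).** *For every interval $I=[r,s]$, with $V=\sum_{t\in I}c_t(\theta_t)$,*

$$\frac{W_{s+1}}{W_r}\le e\cdot\min\{T,\ e^{-V/5}\}.$$

*Proof.* Let $Z_1=1$ and $Z_{t+1}=\sum_{E\in\mathcal A_t}w_{t+1,E}/\eta_E$, so that $W_t\le Z_t\le TW_t$. For an active expert, convexity of $\ell_t$ gives

$$a_t/\eta\le\ell_t(\theta_t)-\ell_t(y_t)\le-\langle\nabla\ell_t(\theta_t),y_t-\theta_t\rangle .$$

The Lipschitz bound on $\ell_t$, the inequality $\eta x-\eta^2/2\le x^2/2$ and strong convexity of $c_t$ give

$$a_t\le\tfrac12\|y_t-\theta_t\|^2-c_t(y_t)\le-c_t(\theta_t)-\langle\nabla c_t(\theta_t),y_t-\theta_t\rangle .$$

Multiply each display by $w_t$ and sum over $\mathcal A_t$. The inner products cancel because $\theta_t$ is the weighted average. By (4),

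$$Z_{t+1}\le\sum_{E\in\mathcal A_t}\frac{w_{t,E}}{\eta_E},\qquad W_{t+1}\le e^{-c_t(\theta_t)/5}\sum_{E\in\mathcal A_t}w_{t,E}.$$

Experts carried over from round $t-1$ contribute at most $Z_t$ to the first sum and at most $W_t$ to the second. There are at most $2T$ new experts, and together they contribute at most $W_t/T$ to either sum. Therefore

$$Z_{t+1}\le e^{1/T}Z_t,\qquad W_{t+1}\le e^{1/T-c_t(\theta_t)/5}\,W_t .$$

Iterating over $I$ gives $W_{s+1}\le Z_{s+1}\le eZ_r\le eTW_r$ and $W_{s+1}\le e^{1-V/5}W_r$. ∎

**Proof of Theorem 1.** Fix an expert $(I,\eta)$ with $I=[r,s]$, and any $u$ as in Lemma 2. Let

$$R=\sum_{t\in I}\big(\ell_t(\theta_t)-\ell_t(u)\big),\qquad V=\sum_{t\in I}c_t(\theta_t),\qquad q_t=[c_t(y_t)]_+ .$$

Note that $|R|\le\tau$ and $q_t\le1$. We have $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, and $a_t^2\le\frac92\eta^2+2q_t$. Hence

$$5\ln\Big(1+\frac{a_t}5\Big)\ge a_t-\frac{a_t^2}5\ge\eta\big(\ell_t(\theta_t)-\ell_t(y_t)\big)-2q_t-\tfrac32\eta^2 .$$

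Summing over $I$ and applying Lemma 2,

$$5\ln\frac{w_{s+1}}{w_r}\ge\eta R-2\eta^2\tau-4\ln T .$$

On the other hand, $w_r=W_r/(2T^3)$ and $w_{s+1}\le W_{s+1}$. So Lemma 3 gives

$$5\ln\frac{w_{s+1}}{w_r}\le5\ln(2eT^4)-[V]_+\le28\ln T-[V]_+ ,$$

where the last step uses $T\ge3$. Together,

$$\boxed{\ \eta R+[V]_+\le2\eta^2\tau+32\ln T\ }\tag{5}$$

*Regret.* If $\tau<\ln T$, then $R\le\tau\le\sqrt{\tau\ln T}$. Otherwise, (5) with $\eta=\sqrt{(\ln T)/\tau}$ gives $R\le34\sqrt{\tau\ln T}$.

*Violation.* With $\eta=1/T$ and $R\ge-T$, (5) gives $V\le1+2/T+32\ln T\le34\ln T$.

By (2) we may take $u=\theta_I^*$. In the original units, $\mathrm{Reg}(I)=KR$ and $\mathrm{Vio}_i(I)\le KV+\varepsilon\tau$. ∎

**Proof of Corollary 1.** The preceding proof applies unchanged to each dyadic interval and each $u$ that is feasible on it. The maximal dyadic subintervals of $I$ partition $I$. At most two have the same length, since among three the middle one would have its parent inside $I$. So there are at most $2(1+\log_2\tau)$ pieces, and the square roots of their lengths sum to at most $2\sqrt\tau/(1-2^{-1/2})\le7\sqrt\tau$. Add the bounds on $R$ and $V$ over the pieces, with $u=\theta_I^*$ on each. ∎

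## Appendix B. Why the Original Statement Needs Correction

This appendix is not used in the proof of Theorem 1.

FairSAOML [1, Algorithm 1] starts from $(\theta,\lambda)=(0,\lambda_0)$. In each round it makes $N_{meta}$ updates

$$\theta\leftarrow\Pi_{\mathcal B}(\theta-\eta_1\nabla_\theta\mathcal L_t),\qquad\lambda\leftarrow[\lambda+\eta_2\nabla_\lambda\mathcal L_t]_+ .$$

For one constraint, $\mathcal L_t$ is a convex combination of the values of $f_t+\lambda g-\frac{\delta(\eta_1+\eta_2)}2\lambda^2$ at the experts' pairs. Each such pair is one inner primal-dual gradient step from the current or an earlier $(\theta,\lambda)$.

The proof in [1] takes $\eta_1=\eta_2=O(s^{-1/2})$ for an interval ending at $s$. The algorithm has a single pair of rates for all intervals, so this means $O(T^{-1/2})$. The next proposition covers that choice and a much wider range. We make no claim about tunings outside this range.

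**Proposition 1.** *Fix $N_{meta}$, $\delta$ and $\lambda_0$, and suppose $\bar\eta=\max\{\eta_1,\eta_2\}=o(1/\log T)$. There is an instance satisfying the assumptions of [1], and (2) with $\varepsilon=0$, on which the regret of FairSAOML is not $O((\tau\log T)^{1/2})$.*

*Proof.* On every data set, let $f_t(\theta)=\frac12(\theta-1)^2$ and $g=f_t-\frac12$. Then $\Theta=[0,2]$, and we take $\mathcal B=[-2,2]$. Choose the Lipschitz bound $G$ to be a constant large enough that the inner steps $S/(G\sqrt{|I|})$ of [1] are at most $1/(2\lambda_0+4)$. The base learner satisfies

$$\mathcal G_t(\theta)-1=\big(1-\gamma_t(1+\lambda)\big)(\theta-1).\tag{6}$$

So the comparator $\theta^*=1$ is fixed by $\mathcal G_t$, is feasible, and has zero loss.

Consider the box $|\theta|\le\frac12$, $|\lambda-\lambda_0|\le\frac12$. While all meta pairs so far lie in it, both meta-gradients are bounded by a constant $M$ independent of $T$ and of the expert weights. Indeed, they are convex combinations of fixed polynomials in bounded quantities. Each update then moves each coordinate by at most $M\bar\eta$. By induction, the pair stays in the box for the first

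$$\tau=\min\big\{T,\ \lfloor1/(2MN_{meta}\bar\eta)\rfloor\big\}$$

rounds. In the box, the first factor on the right of (6) is at least $\frac12$, so $f_t(\mathcal G_t(\theta))\ge\frac1{32}$. This holds whether the task is scored before or after that round's updates. The regret on $[1,\tau]$ is therefore at least $\tau/32$, while $\tau/\log T\to\infty$. ∎

**Proposition 2.** *With a constant adaptation step $\gamma>0$, Assumptions 1–3 alone do not allow any algorithm to guarantee sublinear violation.*

*Proof.* Let $\mathcal B=[-1,1]$, $g(\theta)=\theta^2/2$ and $\Theta=\{0\}$. After seeing $\theta_t$, the adversary picks $\xi_t\in\{-1,1\}$ with $\xi_t\theta_t\ge0$ and presents $f_t(\theta)=\frac12(\theta-\xi_t)^2$. With $\phi_t=f_t+\lambda_tg$,

$$\mathcal G_t(\theta_t)=\big(1-\gamma(1+\lambda_t)\big)\theta_t+\gamma\xi_t .$$

The coefficient of $\theta_t$ is positive because $\gamma\le1/(2\beta)$. Hence $|\mathcal G_t(\theta_t)|\ge\gamma$ in every round, and the violation on $[T]$ is at least $\gamma^2T/2$. ∎
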